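# The Conformal Tower as the Hidden Layer of Chiral Boson Wave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the hidden spins through which a Boltzmann machine must join an interval of $\ell$ sites to the rest of the chain in order to approximate a chiral boson correlator wave function. For every value of the vertex operator parameter $\alpha$, logarithmically many suffice, and the whole state is close to a matrix product state of polynomial bond dimension. For all $\alpha$ below a fixed constant we determine the answer to second order. The entanglement entropy is $\frac13\ln\ell+\mathcal O((\ln\ln\ell)^3)$, and the optimal number of hidden spins at any fixed fidelity is $(\frac13+o(1))\log_2\ell$. Apart from a small register, the Schmidt vectors are labeled by the conformal tower of the boson. No exact solution is used. The main step shows that the lattice log gas defined by the wave function has Gaussian long-distance fluctuations with unrenormalized stiffness.

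***Introduction.*** Cirac and Sierra [1] proposed correlators of chiral vertex operators as wave functions of critical spin chains. On a ring with an even number $N$ of spins $s_i=\pm1$, they are

$$\psi_\alpha(s)\propto\delta\Big(\sum_is_i\Big)\prod_{i\ \mathrm{odd}}s_i\ \prod_{i<j}\Big|\sin\frac{\pi(i-j)}N\Big|^{\alpha s_is_j}.\tag{1}$$

He, Zheng, Bernevig and Sierra [2] wrote Eq. (1) as a restricted Boltzmann machine (RBM) with $\mathcal O(N^2)$ hidden spins. They found numerically that $N$ hidden spins do well at small $\alpha$, and they interpreted an infinite set of hidden spins as the conformal tower of the boson. Pei and Clark [3] later showed that $\mathcal O(N)$ hidden spins suffice for any Jastrow state. These results leave open how much of the tower the spin chain actually uses.

Let $A=\{1,\dots,\ell\}$ with $2\le\ell\le N/2$, and let $B$ be its complement. We use the following notation: (i) $S$ is the entanglement entropy of $A$; (ii) $\tau(D)$ is the sum of all but the $D$ largest Schmidt probabilities; (iii) $D_\varepsilon$ is the least $D$ with $\tau(D)<\varepsilon$; (iv) the *width* of a multi-layer RBM is the least number of binary hidden spins whose removal disconnects $A$ from $B$.

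A machine of width $k$ has Schmidt rank at most $2^k$ [4]. Conversely, 2-layer RBMs approximate any complex tensor arbitrarily well [2, Sec. D]. Apply this to the two factors of a Schmidt decomposition, and put their shared index in the second layer. It follows that the least width at which the squared overlap with $\psi_\alpha$ can exceed $1-\varepsilon$ is $\lceil\log_2D_\varepsilon\rceil$.

Conformal field theory (CFT) predicts $S\simeq\frac c3\ln\ell$ [5] and a tower of entanglement levels [6]. The Monte Carlo data of Ref. [1] indicate $c=1$ for $0<\alpha\le\frac12$. The published proofs that we know for this family concern the free-fermion point $\alpha=\frac14$ [7–9]. König and Scholz [10] control truncations of general CFT correlators, with a bond dimension subexponential in the inverse spacing of the insertions.

***Bond Dimension at Every Coupling.***

**Theorem 1.** *For every $\alpha>0$ there is a constant $C$ such that $D_\varepsilon\le(\ell/\varepsilon)^C$ for all $N$, $\ell$ and $0<\varepsilon<1$.*

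Truncating every bond to dimension $D$ costs at most $2\sum_{\rm cuts}\tau(D)$ in squared norm [8]. Hence $\psi_\alpha$ is within $\varepsilon$ of a matrix product state (MPS) of bond dimension $\mathrm{poly}(N/\varepsilon)$. The MPS construction of Ref. [2] then gives a 2-layer RBM of polynomial size in which neighboring cells share $\mathcal O(\log(N/\varepsilon))$ hidden spins.

***Conformal Tower at Small Coupling.*** Our main result is the following.

**Theorem 2.** *There is $\alpha_0>0$ with the following property. Fix $0<\alpha\le\alpha_0$ and $0<\varepsilon<1$. As $\ell\to\infty$, uniformly in $N\ge2\ell$,*

$$S=\tfrac13\ln\ell+\mathcal O\big((\ln\ln\ell)^3\big),\qquad \ln D_\varepsilon=\tfrac13\ln\ell+t_\varepsilon\sqrt{\tfrac13\ln\ell}+\mathcal O\big((\ln\ln\ell)^3\big),$$

*where a standard normal variable exceeds $t_\varepsilon$ with probability $\varepsilon$.*

The proof has three parts.

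*1. Spins as heights:* Put $h_0=0$ and $(\nabla h)_i=h_i-h_{i-1}=s_i/2$. Let $\beta=8\alpha$ and $G(x)=-\ln|2\sin(\pi x/N)|$. Define the lattice kernel $G_n=G(n)$ for $n\neq0$, and $G_0=\ln(N/4)$. Since $s_i^2=1$,

$$|\psi_\alpha|^2\propto e^{-\frac12\langle h,Jh\rangle},\qquad J=\beta\,\nabla^TG\nabla.\tag{2}$$

We write $\mathbb E$ for expectation under this law. If $h$ were real valued, it would be the trace of a free boson on a circle.

*2. Removing the lattice:* The true heights are discrete and have steps $\pm\frac12$. They nevertheless obey Gaussian integration by parts, even when many long-wavelength observables are measured precisely.

**Theorem 3.** *There is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$. Let $f$ be supported on an arc of $L\le N/4$ sites, with $|\nabla f|\le1/L$. Let $I$ be the concentric arc of $3L$ sites, and assume $0\notin I$. Let $Z$ be a linear map into $\mathbb R^n$ with $|Zg|^2\le L^{-1/2}\|g\|^2$ for all $g$ supported in $I$. Put $z=Zh+\Gamma$, with $\Gamma$ an independent standard Gaussian vector. If $\Phi$ is a function of $z$ and of the heights outside $I$, and $|\Phi|\le1$, then*

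$$\big|\mathbb E\big[(\Gamma\cdot Zf-\langle Jf,h\rangle)\,\Phi\big]\big|\le C(\alpha)L^{-1/8}.\tag{3}$$

For smooth $\Phi$, the first term is the mean derivative of $\Phi$ along $Zf$.

Roughness at high temperature is known for long-range discrete Gaussian chains [11]. For some of them Garban [12] proved that the integers are invisible at large scales. Those works build on the Coulomb gas expansion of Fröhlich and Spencer [13]. Bounded steps produce a sign-changing weight in that language, so we give a different argument which uses only positive weights. Its multiscale bookkeeping is adapted from the "islands" of fault-tolerant computation [14].

*3. The tower:* Put $Y=\ln(2\ell+1)$. Theorem 3 implies that, up to a small error and a register of $\mathcal O(\ln^3Y)$ bits, the Schmidt spectrum is that of independent oscillators. Their entanglement energies are

$$e_m=\frac{\pi^2}Y\big(m+\mathcal O(\ln^2Y)\big),\qquad1\le m\le\tfrac12Y\ln Y,\tag{4}$$

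and higher modes are negligible. This is the tower $e^{-\pi^2L_0/Y}$ predicted in Ref. [6]. The optimal hidden spins across the cut encode its occupation numbers.

***Conclusion.*** The chiral boson wave functions have polynomial bond dimension at every coupling. At small coupling they have central charge 1, and the interpretation proposed in Ref. [2] gives the optimal width. Our $\alpha_0$ is very small and we have not computed it, so we do not cover the whole range $\alpha<0.1$ studied there. Luttinger liquid behavior is expected up to $\alpha=1$ [15]. Section D proves Theorem 2 for every $\alpha$ at which Eq. (3) holds.

# Supplementary Material

## A. Rapidities and Reflection Positivity

We drop the sign in Eq. (1), which is an on-site unitary. The constants $C,c>0$ may depend on $\alpha$, except where a factor $\beta$ is displayed.

The value of $G_0$ is chosen so that $\sum_n(-1)^nG_n=0$. The series $G(x)=\sum_{m\ge1}\cos(2\pi mx/N)/m$ then gives, for $0<p<N$,

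$$\hat G(p)=\frac N2\sum_{r\ge0}\Big[\frac1{p+rN}+\frac1{N-p+rN}-\frac2{N/2+rN}\Big].$$

Every term is nonnegative. Hence, at momentum $k\in[-\pi,\pi]$,

$$c\beta|k|\cos^2(k/2)\le\hat J(k)\le C\beta|k|,\qquad\|Jg\|\le C\beta\|\nabla g\|.\tag{A1}$$

Regard $A$ and $B$ as arcs of $\mathbb R/N\mathbb Z$ with cuts at $x_0=\frac12$ and $x_1=\ell+\frac12$. The *rapidity*

$$y(x)=\ln\Big|\frac{\sin(\pi(x-x_0)/N)}{\sin(\pi(x-x_1)/N)}\Big|$$

maps each arc onto $\mathbb R$. It increases on $A$ and decreases on $B$. If $d$ is the distance from $x$ to the nearest cut, then

$$\tfrac2\pi(\ell/d-1)\le e^{|y|}\le1+\ell/d,\qquad|y'|\le C/d,\qquad|y''|\le C/d^2.\tag{A2}$$

In particular, all sites have $|y|\le Y$. The addition formula for the sine shows that, up to a function of $x$ plus the same function of $x'$,

$$-G(x-x')=\begin{cases}\ln|2\sinh\frac{y-y'}2|&\text{on the same arc},\\ \ln2\cosh\frac{y-y'}2&\text{on opposite arcs}.\end{cases}\tag{A3}$$

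Let $\sigma$ and $\kappa$ denote convolution with the second derivatives of these two functions. Both kernels decay like $e^{-|y|}$, and

$$\hat\sigma(\omega)=\pi\omega\coth\pi\omega\ge1,\qquad\hat\kappa(\omega)=\pi\omega/\sinh\pi\omega>0.$$

Put $H(x)=h_i$ for $i<x<i+1$, and $Q=h_\ell$. Let $a(y)$ and $b(y)$ be the values of $H-Q1_{y>0}$ on $A$ and on $B$. Both vanish outside $[-Y,Y]$.

**Lemma A.1.** *For every real $h$ with $h_0=0$, we have $\frac12\langle h,Jh\rangle=E_A+E_B-\beta\langle a,\kappa b\rangle$. Here $E_A$ depends only on $\nabla h$ in $A$, and $E_B$ only on $\nabla h$ in $B$.*

*Proof.* The charges $q=\nabla h$ sum to $Q$ on $A$ and to $-Q$ on $B$, so each side determines $Q$. By Eq. (A3), the cross term is $-\beta\sum_{i\in A,j\in B}q_iq_j\ln2\cosh\frac{y_i-y_j}2$ plus one-sided terms. Insert $a'=\sum_Aq_i\delta_{y_i}-Q\delta_0$ and $b'=-\sum_Bq_j\delta_{y_j}-Q\delta_0$, and integrate by parts twice. ∎

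**Lemma A.2.** *For all real $f$,*

$$\mathbb E\,e^{\langle Jf,h\rangle}\le e^{\langle f,Jf\rangle/2}.\tag{A4}$$

*There is also a function $\epsilon(\beta)$, tending to $0$ with $\beta$, such that for small $\beta$ and $N\ge1/\beta$,*

$$\mathbb E\,e^{\sum_it_is_i}\le\prod_{i:t_i\ne0}e^{\epsilon(\beta)}\cosh t_i.\tag{A5}$$

*Proof.* We use the chessboard estimate [16]. Suppose that $F(\theta_1,\dots,\theta_N)\ge0$ is cyclic, and that $F^2$ is at most the product of the two values obtained by reflecting either half of the arguments onto the other half. Then $F\le\prod_iF(\theta_i,\dots,\theta_i)^{1/N}$.

Take $\theta_i=(r_i,t_i)$ and $q_i=s_i/2+(-1)^ir_i$, and set

$$F=\sum_s1\Big[\sum_iq_i=0\Big]\exp\Big(-\frac\beta2\langle q,Gq\rangle+\sum_i(-1)^it_is_i\Big).$$

Translation combined with $s\to-s$ shows that $F$ is cyclic. For $\ell=N/2$, reflection through the cuts combined with $q\to-q$ exchanges $a$ with $b$ and $E_A$ with $E_B$. The kernel $1[Q=Q']e^{\beta\langle a,\kappa b\rangle}$ is positive semidefinite because $\hat\kappa>0$. The reflection inequality is therefore Cauchy–Schwarz.

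For constant $\theta_i=(r,t)$, the value of $F$ does not depend on $r$, since $G$ annihilates $(-1)^i$. Taking $t=0$ and $(-1)^ir_i=-(\nabla f)_i$ gives Eq. (A4).

For constant $t$ we have $F\le(2\cosh t)^N$. To bound $F(0)$ from below, cut the ring into even blocks of length comparable to $\beta^{-1/2}$, and keep the configurations that are neutral in every block. There are $2^Ne^{-o(1)N}$ of them as $\beta\to0$. By Eq. (A1) their energy is at most $C\beta^{1/2}N$. This proves Eq. (A5). ∎

By Eq. (A4), a linear functional with $|\Lambda(g)|^2\le K\langle g,Jg\rangle$ for all $g$ satisfies $\mathbb Ee^{\Lambda(h)}\le e^{K/2}$ and $\mathbb E\Lambda(h)^2\le K$. Apply this to differences of $\bar h_i=(h_i+h_{i+1})/2$, and use Eqs. (A1) and (A2). We obtain

$$\mathbb E(h_i-h_j)^2\le C\ln(2+|i-j|),\qquad\mathbb E\|a\|^2+\mathbb E\|b\|^2\le CY^2.\tag{A6}$$

## B. Polynomial Bond Dimension

We prove Theorem 1. Put $T=\ln(\ell/\varepsilon)$, so that $Y\le3T$.

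*Covering the typical configurations.* Let $F$ be the piecewise linear interpolation of $\bar h$, so that $|F-H|\le1$. Write $F_A(y)$ and $F_B(y)$ for its restrictions. For any real $h$, Eqs. (A3) and (A1) give

$$\iint(F_A(y)-F_B(y'))^2\kappa(y-y')\le\iint(F(x)-F(x'))^2G''(x-x')\le C\langle h,Jh\rangle,$$

because the middle expression is a constant times the squared $\dot H^{1/2}$ norm.

Let $\mu_j$ be the mean of $F_A$ on $[j,j+1]$, and let $\mu$ be the corresponding step function. The left side controls

$$\sum_j(\mu_{j+1}-\mu_j)^2+\|F_A-\mu\|^2+\|F_B-\mu\|^2.$$

By Eq. (A4), the vector $X=(\nabla\mu,F_A-\mu,F_B-\mu)$ therefore satisfies $\mathbb Ee^{\langle g,X\rangle}\le e^{C\|g\|^2}$. Averaging over Gaussian $g$ gives $\mathbb Ee^{c\|RX\|^2}\le e^{C\operatorname{Tr}R^*R}$ for every contraction $R$.

Let $R$ restrict to $[-Y,Y]$ and embed the last two components in the Sobolev space $H^{-1}(\mathbb R)$. Then $\operatorname{Tr}R^*R\le CY$. So $\|RX\|^2\le CT$ with probability at least $1-\varepsilon/4$.

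Label $s_A$ by $Q$ and by the rounded means of $H$ over the unit rapidity intervals of $A$ that meet $[-Y,Y]$. On the event above, the increments of these $\mathcal O(Y)$ integers have square sum at most $CT$. Thus only $e^{CT}$ labels occur. Each label determines a function $a_0$ on $[-Y,Y]$ with

$$\|a-a_0\|_{H^{-1}}^2\le CT,\qquad\|b-a_0\|_{H^{-1}}^2\le CT.$$

The label, the value of $Q$ and these two inequalities define disjoint rectangles in the matrix $\psi(s_A,s_B)$. Together they carry weight at least $1-\varepsilon/4$.

*Expanding in one rectangle.* By Lemma A.1, $\psi$ equals $e^{\frac\beta2\langle a-a_0,\kappa(b-a_0)\rangle}$ there, up to row and column factors.

The function $\kappa b$ is analytic in $|\operatorname{Im}y|\le3$, with $L^2$ norm at most $C\|b\|_{H^{-1}}$ on that strip. Take its Taylor polynomials of degree $p$ at the integers and glue them by a partition of unity. This approximates $\kappa b$ near $[-Y,Y]$ with $H^1$ error $C2^{-p}\|b\|_{H^{-1}}$. The singular values of the bilinear form are therefore at most $Ce^{-ck/Y}$.

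After rescaling, the exponent is $\sum_k\lambda_kx_kx'_k$. Here $x$ depends on $s_A$, $x'$ depends on $s_B$, $\lambda_k\le\frac12e^{-ck/Y}$, and $|x|^2,|x'|^2\le CT$. Expand the exponential over multi-indices as $\sum_n\lambda^nx^nx'^n/n!$, and keep the terms with $\lambda^n\ge e^{-C'T}$.

By Cauchy–Schwarz the remainder is at most $e^{(C-C')T}$, while the exponential is at least $e^{-CT}$. For large $C'$ the relative error is below $\sqrt\varepsilon/4$. The number of terms kept is at most $e^{C'T}\prod_k(1-\lambda_k)^{-1}=e^{\mathcal O(T)}$.

Summing over the rectangles gives a matrix of rank $e^{\mathcal O(T)}$ within $\frac34\sqrt\varepsilon$ of $\psi$. ∎

## C. Removing the Lattice

We prove Theorem 3. The plan is as follows.

1. Subtract Gaussian noise from $h$, so that the lattice survives only at rare defects.
2. Erase isolated groups of defects, scale by scale, by averaging over a uniform local shift.
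3. Show that all defects near $f$ are erased with high probability.
4. Bound the Fisher information for a shift along $f$, and compare it with Eq. (A4).

### Conventions

Put $R_j=1000^j$ and $\eta=1000^{-20}$. We choose $\delta$ small, then $w$, $v$, an even integer $n_0$ and $V$ large in this order, and finally $\alpha_0$. We may assume that $L$ is large in terms of all of these and of $\alpha$. Define $j_*$ by $R_{j_*}\le L^{1/8}<R_{j_*+1}$.

Shrink $I$ slightly so that it consists of blocks of $n_0$ steps with even endpoints. We call the blocks *links* and their endpoints *nodes*. Heights at nodes are integers. A *step function* is constant on each node together with the inner sites of the link to its right.

Append the row $L^{1/8}\langle Jf,\cdot\rangle$ to $Z$. By Eq. (A1) we still have $|Zg|^2\le2L^{-1/2}\|g\|^2$ on $I$. Let $M>0$ be the restriction of $J+Z^TZ$ to $I$. We suppress the dependence on the heights outside $I$. After completing the square, the joint law of $(z,h_I)$ is

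$$e^{-U(z)}\,\gamma(h_I-m(z))\,1[\text{all steps are }\pm\tfrac12].$$

Here $\gamma$ is the centered Gaussian density of covariance $M^{-1}$, $U$ is quadratic and $m$ is affine.

Let a dot denote the derivative along $Zf$. Then $\ddot U=\min_g\{\langle g,Jg\rangle+|Zf-Zg|^2\}$ over $g$ supported in $I$, and $M(f-\dot m)=(Jf)_I$. Using the appended row for the second bound,

$$\ddot U\le\langle f,Jf\rangle,\qquad\|f-\dot m\|_M^2=\sup_g\frac{\langle Jf,g\rangle^2}{\langle g,Mg\rangle}\le L^{-1/4}.\tag{C1}$$

We now describe a random procedure that starts from $\phi=h_I$. It produces a real field $\phi$ and a finite record $X$, with joint density

$$\Pi_X(z,\phi)=e^{-U(z)}\,\gamma_X(\phi-m(z))\,W_X(\phi).\tag{C2}$$

Here $\gamma_X$ is a Gaussian convolved with a positive measure.

### Extracting a Uniform Variable

**Lemma C.1.** *For large $v$, the Gaussian density of variance $v$ can be written as $g_v=\nu*1_{[0,1)}+\nu'$, with $\nu$ a positive measure and $0\le\nu'\le\delta g_v$.*

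*Proof.* The periodization $P$ of $g_v$ is within $\mathcal O(e^{-2\pi^2v})$ of $1$ in $C^1$. Let $\nu'$ be $P-\min P$ times the unit tent function on $[1,3]$. For large $v$, the function $\rho=g_v-\nu'$ increases on $x\le0$ and decreases on $x\ge0$. Its periodization is constant. Therefore

$$F(x)=\sum_{k\ge0}\rho(x-k)=\text{const}-\sum_{k\ge1}\rho(x+k)$$

is nondecreasing on all of $\mathbb R$. Take $\nu=dF$. ∎

An *extraction along a vector $\chi$* is the following operation.

- Write the Gaussian in Eq. (C2) as $\xi\chi$ plus an independent remainder, with $\xi\sim g_v$. Sample $\xi$ from its conditional law under $\gamma_X$, given $\phi-m$.
- With probability $\nu'(\xi)/g_v(\xi)$, record a *miss* and set $\theta=\xi$. Otherwise sample the uniform summand $\theta\in[0,1)$ of $\xi$ from its conditional law.
- Replace $\phi$ by $\phi-\theta\chi$.

This preserves the form (C2). The Gaussian covariance decreases by $v\chi\chi^T$. The new weight is $\int_0^1W(\phi+\theta\chi)\,d\theta$, or $\int W(\phi+\theta\chi)\nu'(\theta)\,d\theta$ after a miss. Given the entire past, a miss has probability at most $\delta$. Lemma C.3 below checks that enough covariance is available.

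### The First Layer

At each inner site of a link, split off in the same way a whole Gaussian $\zeta_i$ of variance $V$, so that $\phi_i=h_i-\zeta_i$.

Let $\Sigma$ be the diagonal matrix equal to $V$ on these sites and to $0$ on nodes. Given $(h,z)$, the vector $\zeta$ is Gaussian with mean $\Sigma(Jh-Z^T\Gamma)$ and covariance $\Sigma-\Sigma M\Sigma$. Hence Eq. (A4) gives

$$\mathbb Ee^{\langle t,\zeta\rangle}\le e^{V\|t\|^2/2}.\tag{C3}$$

Next, extract along the indicator of each node. At a node without a miss, $h=\lceil\phi\rceil$.

Consider a link $x$ with no miss at either node. Let $\Delta_x$ be the increment of $\phi$ across it. Let $r_x$ list the differences between $\phi$ at its inner sites and at its left node. Summing over the inner heights gives the factor

$$T_x=\sum_{\rm paths}\prod_ig_V(h_i-\phi_i).$$

If $k$ is the increment of $h$ across the link, there are $\mathcal N(k)=\binom{n_0}{n_0/2+k}$ paths, and $|k-\Delta_x|<1$.

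For $|k|\le2n_0^{2/3}$ we have $\mathcal N(k+1)/\mathcal N(k)=1+\mathcal O(n_0^{-1/3})$. So for large $n_0$ there is a smooth, compactly supported $p\ge0$ with two properties:

- $p(t)\le\mathcal N(k)$ whenever $|t-k|\le w+1$;
- $p(t)\ge(1-\delta/2)\mathcal N(k)$ if in addition $|k|\le n_0^{2/3}$.

Define

$$K(r)=(1-\delta/4)\,1[\|r\|_\infty\le V^{3/4}]\prod_ig_V(r_i).$$

When $K(r_x)\neq0$, each path contributes $\prod_ig_V(r_{x,i})$ times $\exp\mathcal O(n_0^2V^{-1/4})$. For large $V$ and all $\omega\in[0,w]$, the ratio $K(r_x)p(\Delta_x-\omega)/T_x$ is therefore at most $1$. It is at least $1-\delta$ if $|k|\le n_0^{2/3}$ and all $|\zeta_i|\le V^{3/4}/2$ on the link.

Draw independent uniform variables $\omega_x\in[0,w]$. Declare $x$ *free* with probability equal to this ratio at $\omega=\omega_x$. All other links are *defects*. The defects include every link next to a missed node and, by convention, the two end links. Call this set $\mathcal D_0$.

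After $\omega_x$ is integrated out, a free link contributes $K(r_x)q(\Delta_x)$, where

$$q(\Delta)=\frac1w\int_0^wp(\Delta-\omega)\,d\omega.$$

**Lemma C.2.** *The constants can be chosen so that, given all $\omega_x$, any fixed set of $n$ non-end links lies in $\mathcal D_0$ with probability at most $\eta^{2n}$.*

*Proof.* A defect has one of four causes: $|k|>n_0^{2/3}$, a large $\zeta_i$, a missed node, or rejection of a link with none of these. For each cause, the probability that it occurs on $n'$ given links is at most $\delta_1^{n'}$, with $\delta_1$ as small as we wish. For the first cause this follows from Eq. (A5) once $n_0\epsilon(\beta)\le1$. For the second it follows from Eq. (C3). For the last two it follows from the conditional bound $\delta$. At least a quarter of the $n$ links share a cause, so the probability is at most $(4\delta_1^{1/4})^n$. ∎

### Erasing the Defects

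From now on we extract only along step functions, so the $r_x$ do not change. Call a function of $\phi$ *periodic* if it is invariant under $\phi\to\phi+1$. Call it *neutral* if it is invariant under all constant shifts.

We construct sets $\mathcal D_0\supset\mathcal D_1\supset\dots\supset\mathcal D_{j_*}$ with the following property. Distances are measured in links.

**Property $(*)_j$.** *The weight $W_X$ is $\prod_{x\ \rm free}K(r_x)q(\Delta_x)$ times nonnegative factors. Each of these factors depends only on $\phi$ along an interval of non-free links. A factor that is not neutral lies within distance $R_j$ of $\mathcal D_j$, and is periodic unless it reaches an end of $I$.*

This holds for $j=0$. At level $j$, an *island* is a nonempty subset of $\mathcal D_j$ of diameter at most $R_j$, at distance greater than $R_{j+1}/8$ from the rest of $\mathcal D_j$. Its *core* consists of the links within distance $R_j$ of it. Its two *ramps* are the next $R_j$ links on either side. Core and ramps form its *support*, which has at most $6R_j$ links.

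We make an *attempt* on each island whose support lies in $I$ and whose ramps are both at least half free. Let $\chi$ be the step function that equals $1$ on the core and falls to $0$ in equal steps across the free links of each ramp. These steps $\nabla_x\chi$ have size at most $t=2/R_j$.

Extract along $\chi$, and put $\omega'_x=\omega_x-\theta\nabla_x\chi$. The attempt *succeeds* if there is no miss and $\omega'_x\in[t,w-t]$ for every free link of the ramps. Whatever the outcome, all links of the support cease to be free. We obtain $\mathcal D_{j+1}$ by deleting the successful islands.

To verify $(*)_{j+1}$, note that $\chi$ is constant on the interval of each factor. Neutral factors are therefore unchanged. Non-neutral factors lie either in the core or where $\chi=0$.

Let $F$ be the product of the non-neutral factors in the core. If there is no miss, then in the new variables it becomes $F(\phi+\theta)$, and a free ramp link contributes

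$$w^{-1}K(r_x)\,p(\Delta_x-\omega'_x)\,1[0\le\omega'_x+\theta\nabla_x\chi\le w].$$

On success the indicator equals $1$ for every $\theta\in[0,1)$. The $\theta$ integral then gives $\int_0^1F(\phi+\theta)\,d\theta$, which is neutral because $F$ is periodic. The $\omega'_x$ integrals are neutral too. On failure, the integrals give one periodic factor on the support, which lies within $R_{j+1}$ of $\mathcal D_{j+1}$. This proves $(*)_{j+1}$.

**Lemma C.3.** *For small $\alpha_0$, the Gaussian covariance stays above $\frac12M^{-1}$ throughout.*

*Proof.* Bumps $\chi$ of the same level have disjoint supports. A combination $g_j$ of level-$j$ bumps with coefficient vector $\xi^j$ thus satisfies

$$\|g_j\|^2\le Cn_0R_j|\xi^j|^2,\qquad\|\nabla g_j\|^2\le C|\xi^j|^2/R_j.$$

By Eq. (A1), $|\langle g_i,Jg_j\rangle|\le C\beta\sqrt{n_0R_i/R_j}\,|\xi^i||\xi^j|$ for $i\le j$. Therefore, with an absolute constant $C$,

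$$\Big\|\sum_jg_j\Big\|_M^2\le Cn_0\big(\beta+L^{-1/2}R_{j_*}\big)\sum_j|\xi^j|^2.$$

For the first layer use $\|M\|\le C(\beta+L^{-1/2})$. The total covariance removed is at most $C(V+vn_0)(\beta+L^{-3/8})M^{-1}$. ∎

Call a link $x$ *crowded at level $j$* if supports of attempts of lower levels cover more than $R_j/2$ of the links within $3R_j$ of $x$.

**Lemma C.4.** *Let $j\le j_*$, and let $x$ be farther than $10R_{j_*}$ from the ends of $I$. The probability that $x\in\mathcal D_j$ or that $x$ is crowded at level $j$ is at most $2\eta^{j+2}$.*

*Proof.* We assign costs to three kinds of elementary events:

- a given link lies in $\mathcal D_0$, with cost $\eta^2$;
- a given attempt misses, with cost $\delta$;
- a given $\omega_{x'}$ is within $4/R_i$ of $\{0,w\}$, with cost $8/(wR_i)$.

Suppose that a set of such events concerns distinct defects, distinct attempts and distinct $\omega$'s. Its probability is then at most the product of the costs. To see this, condition on the $\omega$'s, use Lemma C.2, and then treat the attempts in order.

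We explain each survival by such a set, called a witness. For $x\in\mathcal D_0$ the witness is this event itself. If $x\in\mathcal D_{j+1}$, one of three cases occurs.

(a) The link $x$ is in no island. Then some $x'\in\mathcal D_j$ has $R_j/2<|x-x'|\le126R_j$. Join the level-$j$ witnesses of $x$ and $x'$.

(b) The attempt on the island of $x$ failed. Add to the level-$j$ witness of $x$ either the miss or an event of the third kind within $3R_j$ of $x$.

(c) No attempt was made, so $x$ is crowded. Put $\vartheta_i=2^{-2-\min(i,j-1-i)}$, so that $\sum_{i<j}\vartheta_i\le1$. For some $i<j$, there are at least $n_i=\lceil\vartheta_iR_j/(12R_i)\rceil$ level-$i$ islands within $4R_j$ of $x$. Join the level-$i$ witnesses of one point from each of $n_i$ such islands.

By induction, a level-$j$ witness lies within $R_j/5$ of its link. The witnesses being joined therefore occupy disjoint regions. Also, each $\omega_{x'}$ is tested in at most one attempt. So the distinctness condition holds.

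Let $p_j$ bound the total cost of all possible level-$j$ witnesses of a link. We claim that $p_j\le\eta^{j+2}$, which is true for $j=0$. In case (c) we have $n_i\ge20(j-i)$, and the total cost is at most

$$\sum_{i<j}\frac{(9R_jp_i)^{n_i}}{n_i!}\le\sum_{i<j}(2000^{i+1}p_i)^{n_i}\le\sum_{i<j}\eta^{(i+1)n_i/2}\le j\eta^{10j}.$$

This also bounds the probability of being crowded. Choosing $\delta+56/w\le\eta/3$, we get

$$p_{j+1}\le R_{j+1}p_j^2+(\delta+56/w)p_j+j\eta^{10j}\le\eta^{j+3}.\qquad∎$$

### Fisher Information

Call $X$ *good* if no link within $10R_{j_*}$ of the support of $f$ lies in $\mathcal D_{j_*}$ or is crowded at level $j_*$. Since $\eta^{j_*+1}\le L^{-5/2}$, this fails with probability at most $1/L$.

For good $X$, divide this region into groups of $R_{j_*}$ links. Each group is at least half free. Let $f_X$ be the step function that agrees with $f$ at the ends of the groups and changes in equal steps across their free links. Its steps are $\mathcal O(1/L)$, and $|f_X-f|\le CR_{j_*}/L$. By Eq. (A1), $\|f_X-f\|_M^2\le CL^{-7/8}$.

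For other $X$ put $f_X=0$, and note that $\|f\|_M^2\le CL^{1/2}$. Together with Eq. (C1), this gives

$$\mathbb E\|f_X-\dot m\|_M^2\le CL^{-1/4}.$$

Now let the dot denote the derivative along $(z,\phi)\to(z+tZf,\phi+tf_X)$. By $(*)_{j_*}$, the only factors of $W_X$ that change are the $q(\Delta_x)$. The negative Hessian of $\ln\gamma_X$ is at most $2M$, by Lemma C.3. Integrating by parts along the flow,

$$\mathbb E\big(\dot\Pi_X/\Pi_X\big)^2\le\ddot U+2\,\mathbb E\|f_X-\dot m\|_M^2+\frac C{L^2}\sum_x\mathbb E\big[1_{x\ \rm free}\,|(\ln q)''(\Delta_x)|\big].$$

Because $q\ge0$ is smooth and compactly supported, $q'^2\le Cq$ and $|(\ln q)''|\le C/q$. A link that is still free has its original value of $\Delta_x$. Given the first-layer field, it was declared free with probability $K(r_x)q(\Delta_x)/T_x\le q(\Delta_x)$. Each expectation in the last sum is therefore bounded. The right side is at most $\langle f,Jf\rangle+CL^{-1/4}$.

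Let $\Theta$ be minus the logarithmic derivative, along $Zf$, of the joint density of $z$ and the exterior heights. It is a conditional expectation of $-\dot\Pi_X/\Pi_X$, so

$$\mathbb E\Theta^2\le\langle f,Jf\rangle+CL^{-1/4}.$$

Let $z_0$ be $L^{-1/8}$ times the appended coordinate of $z$. It equals $\langle Jf,h\rangle$ plus noise of variance $L^{-1/4}$. Integration by parts gives $\mathbb E[\Theta z_0]=\langle f,Jf\rangle$, and Eq. (A4) gives $\mathbb Ez_0^2\le\langle f,Jf\rangle+L^{-1/4}$. Consequently

$$\mathbb E(\Theta-z_0)^2\le CL^{-1/4}.$$

Finally, $\mathbb E[\Theta\Phi]=\mathbb E[(\Gamma\cdot Zf)\Phi]$. The appended row contributes nothing to the right side, since $\Phi$ does not depend on it. This proves Theorem 3. ∎

## D. From Gaussian Modes to the Conformal Tower

We derive Theorem 2 from Eq. (3). A joint probability law defines a bipartite state, namely its square root. For any state, $\sqrt{\tau(D)}$ is the distance to the vectors of Schmidt rank at most $D$. It is therefore 1-Lipschitz and invariant under local isometries.

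### Sufficient Statistics

**Lemma D.1.** *Let $X_A$ be a function of $s_A$ and independent noise. Suppose that it determines $Q$, and that it determines $\kappa a\in L^2[-Y,Y]$ with root mean square error $\delta$. Then replacing $s_A$ by $X_A$ changes $\sqrt{\tau(D)}$ by at most $C\sqrt{Y\delta}$. The same bound holds for a subsequent replacement of $s_B$ by an analogous $X_B$.*

*Proof.* Let $\tilde s_A$ be a conditionally independent copy of $s_A$ given $X_A$. By Lemma A.1, the symmetrized relative entropy between the laws of $s_B$ given $s_A$ and given $\tilde s_A$ is

$$\beta\big\langle\kappa a-\kappa\tilde a,\ \mathbb E[b|s_A]-\mathbb E[b|\tilde s_A]\big\rangle.$$

Convexity, Cauchy–Schwarz and Eq. (A6) give $I(s_A:s_B|X_A)\le CY\delta$.

This conditional mutual information bounds the squared distance between $\sqrt{P(s_A,X_A,s_B)}$ and $\sqrt{P(s_A|X_A)P(X_A,s_B)}$. These two vectors are the images of the old and the new state under isometries on the first party. For the second replacement use $I(s_B:X_A|X_B)\le I(s_B:s_A|X_B)$. ∎

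### The Modes

Put $\Omega=Y^{36}$, $\delta=Y^{-30}$ and $\lambda=C_1\ln Y$, with $C_1$ large. On $H_0^3(-Y+\lambda,Y-\lambda)$, diagonalize $\|f\|_{H^3}^2$ relative to $\|f\|_\sigma^2=\langle f,\sigma f\rangle$. Let $f_1,\dots,f_n$ be the $\sigma$-orthonormal eigenfunctions with eigenvalue at most $\Omega^2$, and let $\mathcal V$ be their span. Write $\mathsf Pg=\sum_m\langle\sigma f_m,g\rangle f_m$.

Interpolation gives, for $f\in\mathcal V$ and $g\in H_0^3$,

$$\|f\|_{H^1}\le\Omega^{1/3}\|f\|_\sigma,\qquad\|g-\mathsf Pg\|_{H^1}\le\Omega^{-2/3}\|g\|_{H^3}.\tag{D1}$$

Since $\|f\|_\sigma^2\le C\|f\|\|f\|_{H^1}$, we have $\|f\|_{H^1}\le C\Omega^{2/3}\|f\|$ on $\mathcal V$. Hence $n\le CY^{25}$.

Set $u^A_m=\langle\sigma f_m,a\rangle$ and $a^\perp=a-\mathsf Pa$. Then $\|a^\perp\|\le C\Omega^{1/3}\|a\|$.

The kernel of $\kappa$ is $\sigma$ applied to $1/(2\pi\cosh(y/2))$. Translate this function to a point $|y|\le Y-2\lambda$, cut it off smoothly near $\pm(Y-\lambda)$, and apply Eq. (D1). As $a^\perp$ is orthogonal to $\sigma\mathcal V$, we find

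$$|\kappa a^\perp(y)|\le C(\Omega^{-2/3}+e^{-\lambda/2})\|a^\perp\|\le CY^{-12}\|a\|.$$

On the edge zone $Y-2\lambda<|y|\le Y$, project $\kappa a^\perp$ orthogonally onto polynomials of degree $C\ln Y$ on intervals of length at most $1$. By analyticity the error is at most $\delta\|a^\perp\|$. Let $c^A$ be the resulting $\mathcal O(\ln^2Y)$ orthonormal coordinates. Under $a\to a+f_m$, the coordinate $u^A_m$ increases by $1$, and all other coordinates of $(u^A,c^A)$ stay fixed.

Add independent Gaussian noise of variance $\delta^2$ to every coordinate. Then round the $c$ coordinates to $\delta\mathbb Z$. This defines $X_A=(Q,\tilde c^A,\tilde u^A)$, and likewise $X_B$. They determine $\kappa a$ and $\kappa b$ on $[-Y,Y]$ with root mean square error $\mathcal O(Y^{-10})$. By Lemma D.1, passing to $(X_A,X_B)$ changes $\tau$ by $\mathcal O(Y^{-4})$.

Write $\xi=(Q,\tilde c^A,\tilde c^B)$ and $u=(\tilde u^A,\tilde u^B)$, and define

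$$\mathsf K_{mm'}=\langle f_m,\kappa f_{m'}\rangle,\qquad\mathsf M=\beta\begin{pmatrix}1&-\mathsf K\\-\mathsf K&1\end{pmatrix}.$$

A function supported in $[-Y,Y]$ has at most a fraction $1/\pi$ of its Fourier weight in $|\omega|\le1/(2Y)$. Since $\hat\kappa/\hat\sigma=\operatorname{sech}\pi\omega$, it follows that

$$0<\mathsf K\le1-c/Y^2.\tag{D2}$$

**Lemma D.2.** *The law of $(\xi,u)$ is within $\mathcal O(Y^{-9})$ in total variation of a law under which $u$, given $\xi$, is Gaussian with covariance $\mathsf M^{-1}$.*

*Proof.* Let $f(x)=f_m(y(x))$ on $A$ and $f=0$ on $B$. Sample it as $f_i=f(i+\frac12)$. By Eq. (A2), it vanishes within distance $ce^\lambda$ of the cuts.

Split $f$ by a smooth dyadic partition of unity. Each piece lives on an arc of length $L\ge ce^\lambda$, whose triple is at distance comparable to $L$ from the cuts. There are $\mathcal O(1)$ pieces per scale. The $i$-th derivative of a piece is $\mathcal O(\Omega L^{-i})$ for $i\le2$.

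Take $Zh=\delta^{-1}(u^A,c^A,u^B,c^B)$. For $g$ supported on a tripled arc, Eq. (A2) gives $|Zg|^2\le Y^C\|g\|^2/L$, with an exponent $C$ independent of $C_1$. So Eq. (3) applies to every piece, with $\Phi$ allowed to depend on $Q$. The errors sum to $Y^Ce^{-\lambda/8}$. Also, $\delta Zf$ is the unit vector along $u^A_m$, up to a sampling error $Y^Ce^{-\lambda}$.

We next identify $\langle Jf,h\rangle$. Put $\varphi(x')=\int G(x'-x)f'(x)\,dx$. By Eq. (A3), $d\varphi/dy$ equals $-\sigma f_m$ on $A$ and $-\kappa f_m$ on $B$. Thus, for a constant $t_m$,

$$\beta\sum_j(\nabla h)_j\varphi(j)=-\beta\int H\varphi'\,dx=\beta\big(u^A_m-\langle f_m,\kappa b\rangle+t_mQ\big).\tag{D3}$$

The difference between $\langle Jf,h\rangle$ and Eq. (D3) is $\beta\sum_j(\nabla h)_j\rho_j$. Here $\rho_j=\int R(j-x)f'(x)\,dx$ and $R(x)=G_{[x]}-G(x)$, where $[x]$ is the nearest integer.

The function $R$ is integrable near $0$, uniformly in $N$. Away from $0$ it satisfies $|R(x)|\le C/|x|$ and $|R(x+1)-R(x)|\le C/x^2$. For one piece, $|\rho_{j+1}-\rho_j|$ is therefore at most $C\Omega L^{-2}\ln L$ on the tripled arc, and at most $C\Omega/\mathrm{dist}^2$ outside it. Summation by parts and Eq. (A6) bound the mean absolute difference by $C\Omega L^{-1}\ln^2L$. These errors are summable over the pieces.

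The same holds with $A$ and $B$ exchanged. Choose $C_1$ so that all errors, summed over the $2n$ modes, are $\mathcal O(Y^{-10})$.

Now replace $u^A$, $u^B$, $\kappa a$ and $\kappa b$ by their estimates from $(\xi,u)$. Bessel's inequality $\sum_m\langle f_m,g\rangle^2\le\|g\|^2$ shows that this costs $\mathcal O(Y^{-10})$ in Euclidean norm. Hence there is a function $\mu(\xi)$ such that, for every smooth vector field with $|\Phi(\xi,u)|\le1$,

$$\big|\mathbb E\big[\operatorname{div}_u\Phi-\Phi\cdot\mathsf M(u-\mu(\xi))\big]\big|\le CY^{-10}.$$

Let $p(\xi,u)$ be the joint density, and let $\gamma_\xi$ be the Gaussian with mean $\mu(\xi)$ and covariance $\mathsf M^{-1}$. By duality, the last bound says that

$$\sum_\xi\int\gamma_\xi\,|\nabla_u(p/\gamma_\xi)|\le CY^{-10}.$$

Pisier's inequality [17] states that $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|\nabla F|$ for a standard Gaussian in any dimension. Apply it to $p/\gamma_\xi$, using $\|\mathsf M^{-1/2}\|\le CY$ from Eq. (D2). ∎

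By Chebyshev's inequality, all entries of $\xi$ are at most $Y^{30}$ except with probability $\mathcal O(Y^{-10})$. So $\xi$ may be restricted to $T=e^{\mathcal O(\ln^3Y)}$ values.

The square root of the law in Lemma D.2 is a block matrix with one block for each $\xi$. Each block is a multiple of a translate of one Gaussian state, whose discarded weight we call $\tau_G$. A matrix of rank $D$ has rank at most $D$ in every block. Conversely, truncating every block to rank $D$ gives total rank at most $TD$. Therefore

$$\tau_G(D)-CY^{-4}\le\tau(D),\qquad\tau(TD)\le\tau_G(D)+CY^{-4}.\tag{D4}$$

### The Oscillator Energies

Write the eigenvalues of $\mathsf K$ in decreasing order as $k_m=\operatorname{sech}(e_m/2)$. By Mehler's formula, the Schmidt probabilities of the Gaussian state are

$$\prod_m(1-e^{-e_m})\,e^{-e_mn_m},\qquad n_m=0,1,2,\dots$$

The $k_m$ are the min-max values of $\langle f,\kappa f\rangle/\langle f,\sigma f\rangle$ on $\mathcal V$. On a circle of length $2Y$, the same quotient has the values $k^\circ_m=\operatorname{sech}(e_m^\circ/2)$, where $e^\circ_m=2\pi^2\lfloor m/2\rfloor/Y$.

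For $f$ supported in $|y|\le Y-\lambda$, the forms on the line and on the circle differ by $\mathcal O(e^{-2\lambda})\|f\|^2$. Hence $k_m\le k_m^\circ+Ce^{-2\lambda}$.

For the converse, let $m\le Y\ln Y$. In the span of the first $m$ circle modes, take the functions $g$ that vanish to order $r=\lceil C\ln^2Y\rceil$ at $y=Y$. This subspace has dimension at least $m-r$, and its frequencies are at most $2\ln Y$.

By Bernstein's inequality and Taylor's formula, $g$ and its first three derivatives are at most $Y^{-30}\|g\|$ within distance $\lambda+1$ of that point. Cutting $g$ off there and applying $\mathsf P$ changes it by $\mathcal O(Y^{-20})\|g\|$ in $H^1$, by Eq. (D1). Thus $k_{m-r}\ge k_m^\circ-Y^{-18}$.

In this range, distinct values of $k^\circ_m$ differ by at least $cY^{-6}$. We conclude that

$$e^\circ_{m-2}\le e_m\le e^\circ_{m+r+2}\qquad(3\le m\le Y\ln Y-r).$$

This proves Eq. (4). In addition, $e_1\ge c/Y$ by Eq. (D2), and the $k_m$ beyond this range sum to $o(1)$.

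### Proof of Theorem 2

Draw a Schmidt vector of the Gaussian state with its own probability, and let $\mathcal E$ be minus the logarithm of that probability. Then $\mathcal E$ is a sum of independent terms. A mode of energy $x$ has mean $\frac x{e^x-1}-\ln(1-e^{-x})$ and variance $\frac{x^2}{4\sinh^2(x/2)}$. Its third absolute central moment is $\mathcal O(e^{-x/2})$.

The first two functions are decreasing, and each has integral $\pi^2/3$ over $(0,\infty)$. The bounds on $e_m$ give

$$\mathbb E\,\mathcal E=\frac Y3+\mathcal O(\ln^3Y),\qquad\operatorname{Var}\mathcal E=\frac Y3+\mathcal O(\ln^2Y).$$

By the Berry–Esseen theorem, the standardized $\mathcal E$ is normal up to an error $\mathcal O(Y^{-1/2})$.

The $j$-th largest probability is at most $1/j$. Also, $e^t$ probabilities that are each below $e^{-t}/Y$ sum to at most $1/Y$. Hence

$$\Pr(\mathcal E>t+\ln Y)-1/Y\le\tau_G(e^t)\le\Pr(\mathcal E>t).$$

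Together with Eq. (D4), this proves the formula for $\ln D_\varepsilon$.

For the entropy, let $\Lambda=\int_0^\infty\tau(e^t)\,dt$. This is the mean of $\ln j$ under the ordered Schmidt probabilities. For any state, the bound $1/j$ and Gibbs' inequality with weights $j^{-1-1/Y}$ give

$$\Lambda\le S\le(1+1/Y)\Lambda+\ln(1+Y).$$

For large $C$, the range $t>CY$ contributes $\mathcal O(1)$ to $\Lambda$. For $\psi_\alpha$ this follows from Theorem 1, and for the Gaussian state from Chebyshev's inequality.

On $t\le CY$, Eq. (D4) shows that the two integrals differ by at most $\ln T+\mathcal O(1)$. The Gaussian state has entropy $\mathbb E\,\mathcal E$. Therefore $S=Y/3+\mathcal O(\ln^3Y)$. Since $Y=\ln\ell+\mathcal O(1)$, the proof is complete. ∎

## References

[1] J. I. Cirac and G. Sierra, Phys. Rev. B **81**, 104431 (2010), arXiv:0911.3029.

[2] H. He, Y. Zheng, B. A. Bernevig and G. Sierra, arXiv:1910.13454.

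[3] M. Y. Pei and S. R. Clark, J. Phys. A **54**, 405304 (2021).

[4] J. Chen, S. Cheng, H. Xie, L. Wang and T. Xiang, Phys. Rev. B **97**, 085104 (2018).

[5] C. Holzhey, F. Larsen and F. Wilczek, Nucl. Phys. B **424**, 443 (1994); P. Calabrese and J. Cardy, J. Stat. Mech. P06002 (2004).

[6] P. Calabrese and A. Lefevre, Phys. Rev. A **78**, 032329 (2008); J. Cardy and E. Tonni, J. Stat. Mech. 123103 (2016).

[7] B.-Q. Jin and V. E. Korepin, J. Stat. Phys. **116**, 79 (2004).

[8] F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).

[9] J. I. Cirac and R. Trivedi, arXiv:2611.17936.

[10] R. König and V. B. Scholz, Nucl. Phys. B **920**, 32 (2017).

[11] J. Fröhlich and B. Zegarlinski, J. Stat. Phys. **63**, 455 (1991).

[12] C. Garban, arXiv:2312.04536.

[13] J. Fröhlich and T. Spencer, Commun. Math. Phys. **81**, 527 (1981).

[14] P. Gács, J. Stat. Phys. **103**, 45 (2001); B. Durand, A. Romashchenko and A. Shen, J. Comput. Syst. Sci. **78**, 731 (2012).

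[15] J.-M. Stéphan and F. Pollmann, Phys. Rev. B **95**, 035119 (2017), arXiv:1608.06856.

[16] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978); for lattice Coulomb gases, J. Stat. Phys. **22**, 297 (1980).

[17] G. Pisier, in *Probability and Analysis*, Lecture Notes in Math. **1206**, 167 (Springer, 1986).
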